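# Minimax Risk Minimization from a Single Dependent Trajectory: Sharp Rates for Every Tail and Mixing Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the excess risk of a Lipschitz loss can be made from one stationary β-mixing trajectory of length $T$. Write $p$ for the dimension and $L=\log(1/\delta)$ for the confidence parameter. Under exponential mixing and $\gamma\in(1,2)$ moments, Lu et al. [2026] obtain the order $\{(p\log T+L)^2/T\}^{1-1/\gamma}$ with a tuned log-truncated estimator. We show that the minimax order is
$$\Big\{\frac{p+L}{T}\log\Big(e+\frac{T}{p+L}\Big)\Big\}^{1-1/\gamma}\wedge1$$
when $T\gtrsim L\log L$, and that no estimator improves on the trivial order when $T\lesssim L\log L$. For convex losses the same holds with $p$ deleted. These rates follow from matching upper and lower bounds, with universal constants, for every integrable tail and every mixing profile. The general upper bound is attained by a median-of-means rule that knows neither the tail nor the profile.

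## 1 Introduction

In time-series regression and system identification, a parameter must often be learned from one path whose losses have infinite variance. A rare large loss may then persist for many steps. The attainable accuracy depends both on the size of rare losses and on their duration.

Lu et al. [2026] analyze a log-truncated estimator in this setting. Their proof requires all blocks of the path to couple successfully with independent copies, and pays for this at every point of a net. The entropy and the confidence parameter therefore enter quadratically. The estimator must also be tuned to the tail and the mixing rate, which they identify as a limitation. We use an estimator that tolerates a constant fraction of failed couplings, and we control that fraction at high confidence.

**Main contribution.**

1. We prove an excess-risk bound for arbitrary integrable tails and arbitrary β-mixing rates, for an estimator that uses neither (Theorem 1). It improves the guarantee of Lu et al. [2026, Theorem 1] under weaker assumptions.
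2. For convex losses we remove the dimension (Theorem 2).
3. We show that both bounds are optimal up to universal constants, for each tail and each mixing profile (Theorem 3). Their sample-size condition is necessary for exponential and polynomial mixing (Theorem 4).
4. We show that the factor $L^2$ cannot be removed from a theorem that covers all log-truncated estimators (Proposition 1).

**Related work.**

*Heavy tails along a trajectory.* Log-truncation goes back to Catoni [2012], and Xu et al. [2023] develop it for independent data with infinite variance. For least absolute deviations under exponential mixing, Wang et al. [2024] obtain $\{(p\log T+L)\log T/T\}^{1-1/\gamma}$, under a condition that keeps $1/\delta$ and the covering number polynomial in $T$. Mulumudi et al. [2026] state the same order for conditional value-at-risk, with $p$ a pseudo-dimension and an extra failure probability $T^{-O(1)}$. They also state a lower bound $(p\log T/T)^{1-1/\gamma}$ in expectation, so a logarithmic price for dependence already appears there. For Lipschitz classes we close the gap between these orders, and we find the dependence on the confidence level and the mixing rate. Deb and Mukherjee [2024] treat slow mixing with more than two moments.

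*Median-of-means and stochastic optimization.* Our first estimator is the minmax rule of Lecué and Lerasle [2020], computed on separated blocks. The block-counting argument comes from that paper and from Lugosi and Mendelson [2020]. Lerasle and Oliveira [2011] apply median-of-means to mixing data. Under the weaker assumption of geometric α-mixing, Lovas and Tukora [2026] obtain failure probability $e^{-c\sqrt T}$ at fixed accuracy. Duchi et al. [2012] analyze subgradient methods on ergodic data by delaying the iterates, an idea we refine. Fatkhullin et al. [2025] show that projected steps need no clipping for independent heavy-tailed data. Sarkar et al. [2026] treat heavy-tailed Markov noise under a Polyak–Łojasiewicz condition. For smooth convex objectives and polynomially mixing chains, Tyurin et al. [2026] report an upper bound whose noise term has our polynomial exponent.

*Tools for mixing sequences.* Integrals of a quantile function against the inverse mixing rate are due to Doukhan, Massart and Rio [1994, 1995], as are extremal processes that hold rare values for a long time. Our coupling lemma adapts the Cantor-type deletion of Merlevède et al. [2009].

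## 2 Problem statement and preliminaries

We observe $\xi_1,\dots,\xi_T$ in a Polish space, each with law $P$. Let $\ell_\theta=\ell(\theta;\cdot)$ be integrable, let $R(\theta)=P\ell_\theta$, and let $\theta^\star$ minimize $R$ over $\Theta$. Put
$$g_\theta=\ell_\theta-\ell_{\theta^\star},\qquad \mathcal E(\theta)=R(\theta)-R(\theta^\star).$$
Throughout, $\delta\in(0,1/8]$, $L=\log(1/\delta)$, and $c,C$ are positive universal constants that may change from line to line.

**Assumption 1** (Compactness). *$\Theta$ is a compact subset of $\{\theta\in\mathbb R^p:\|\theta\|\le r\}$.*

**Assumption 2** (Lipschitz envelope). *$|\ell_\theta-\ell_{\theta'}|\le H\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$, where $PH<\infty$.*

**Assumption 3** (β-mixing). *The process is strictly stationary. For all $t$ and $k\ge1$, the joint law of $(\xi_s)_{s\le t}$ and $(\xi_s)_{s\ge t+k}$ is within total variation distance $\beta(k)$ of the product of its marginals. The profile $\beta$ is nonincreasing, tends to zero, and has $\beta(0)=1$.*

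*Exponential mixing* means $\beta(k)=1\wedge C_\beta e^{-c_\beta k}$ with $0<c_\beta\le1\le C_\beta$. *Polynomial mixing* means $\beta(k)=1\wedge k^{-a}$ with $a>0$.

For $u\in(0,1]$ and a random variable $Z$, define
$$\tau(u)=\min\{k\ge1:\beta(k)\le u\},\qquad Q_Z(u)=\inf\{z\ge0:\mathbb P(|Z|>z)\le u\}.$$
For an integrable quantile function $Q$ of this form, let
$$B_Q(\alpha)=\int_0^1Q\,\min(1,\alpha\tau Q)\,du,\qquad \Psi_Q(x)=\inf_{\alpha>0}\Big\{\frac x\alpha+B_Q(\alpha)\Big\}.$$
We write $B_Z,\Psi_Z$ when $Q=Q_Z$. Two further quantities depend only on the mixing profile:
$$\eta(x)=\min_{m=0,1,\dots}\{mx+\beta(m)\},\qquad T_\beta(\delta)=\sum_{i\ge0:\ 2^i<L}2^i\,\tau\big(\delta^{2^{-i}}/200\big).$$

**Remark 1.** An episode of marginal probability $u$ can have height $Q(u)$ and duration $\tau(u)$. The bias $B_Q$ truncates according to the product of the two.

## 3 Median-of-means estimator

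Given an integer $K$, let $b=\lfloor T/(2K)\rfloor$. For $j\le K$, block $j$ consists of the times $2(j-1)b+1,\dots,(2j-1)b$. Let $\widehat R_j(\theta)$ be the average loss on this block, and define
$$\widehat\theta\in\arg\min_{\theta\in\Theta}\ \max_{\theta'\in\Theta}\ \operatorname{Med}(\theta,\theta'),\qquad \operatorname{Med}(\theta,\theta')=\operatorname*{median}_{j\le K}\{\widehat R_j(\theta)-\widehat R_j(\theta')\}.\tag{1}$$
For even $K$, the median is the midpoint of the two central values. By continuity and compactness, a measurable minimizer exists. If $b=0$, any point is returned.

### 3.1 Main result

Let $N(\Theta,\kappa)$ be the least number of closed $\kappa$-balls centered in $\Theta$ that cover $\Theta$. For finite $\Theta$ we allow $\kappa=0$.

**Theorem 1** (Excess risk bound). *Suppose Assumptions 1–3 hold and $T\ge1000\,T_\beta(\delta)$. Let $K\ge32\log\{2N(\Theta,\kappa)/\delta\}$ be a power of two. With probability at least $1-\delta$,*
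$$\mathcal E(\widehat\theta)\le \underbrace{C\sup_{\theta\in\Theta}\Psi_{g_\theta}(K/T)}_{\text{entropy and confidence}}+\underbrace{C\kappa\,\Psi_H(p/T)}_{\text{local fluctuation}} .$$
*In particular, $\kappa=2r$ and the least admissible $K$ give an estimator whose only tuning input is $\delta$, and for it*
$$\mathcal E(\widehat\theta)\le Cr\,\Psi_H\big((p+L)/T\big).\tag{2}$$

For $\kappa\in(0,r]$, put $D=p\log(4r/\kappa)+L$. Since $N(\Theta,\kappa)\le(4r/\kappa)^p$, the least admissible $K$ is at most $CD$. We use this $K$ below.

**Corollary 1** (Finite $\gamma$-th moment). *Let $\gamma\in(1,2]$. Under the conditions of Theorem 1, if $\sup_\theta\|\ell_\theta\|_\gamma\le\sigma$ and $\kappa\|H\|_\gamma\le\sigma$, then with probability at least $1-\delta$,*
$$\mathcal E(\widehat\theta)\le C\sigma\,\eta(D/T)^{1-1/\gamma}.$$
*The bound (2) is at most $Cr\|H\|_\gamma\,\eta((p+L)/T)^{1-1/\gamma}$. The orders of $\eta$ and $T_\beta$ are as follows, with constants depending on $a$ in the last row.*

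| Mixing | $\eta(x)$ | $T_\beta(\delta)$ |
|---|---|---|
| exponential | $1\wedge\frac{x}{c_\beta}\log\big(e+\frac{C_\beta c_\beta}{x}\big)$ | $L\log(C_\beta L)/c_\beta$ |
| polynomial | $1\wedge x^{a/(a+1)}$ | $\delta^{-1/a}$ |

**Remark 2** (Comparison for a general control function). Lu et al. assume exponential mixing and use a function $\lambda$ with $\lambda(\nu x)\le f(\nu)\lambda(x)$. Write $R_\lambda=\sup_\theta P\lambda(|\ell_\theta|)$ and $N=N(\Theta,\kappa)$. For tuning parameters $\alpha,\rho$, their bound has the order
$$\frac1\alpha\Big\{f(\alpha)R_\lambda+\frac{\mathcal L}{c_\beta T}+f(\alpha\kappa)P\lambda(H)\Big\}+\kappa PH+\rho\|\theta^\star\|^2,\qquad \mathcal L\ge\log\frac{C_\beta TN}{\delta}\,\log\frac N\delta .$$
Their truncation function exists only if $(1+\lambda(x))^2\ge1+x^2$, which forces $\lambda(x)\ge(x\wedge x^2)/3$. Theorem 1 and Lemma 1(iii) below therefore give
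$$\mathcal E(\widehat\theta)\le C\inf_{\alpha>0}\frac1\alpha\big\{f(\alpha)R_\lambda+\eta(D/T)+f(\alpha\kappa)P\lambda(H)\big\}.$$
On a ball, the complexity falls from quadratic to essentially linear in $D$. Two terms disappear, and the best $\alpha$ is obtained without being chosen. Our sample-size condition costs nothing in this comparison. When it fails, $\mathcal L/(c_\beta T)\ge c$, so their bound is at least of the trivial order $\sup_\theta P|\ell_\theta|$.

### 3.2 Convex losses

Suppose that $\Theta$ and $\ell(\cdot;\xi)$ are convex, as in the formulation of Lu et al. Fix $\theta_1\in\Theta$ and a finite set $\mathcal A\subset(0,\infty)$. Let $K$ be the least power of two with $K\ge32\log(2K|\mathcal A|/\delta)$, so that $K\le C\log(|\mathcal A|/\delta)$.

Form $K$ blocks as above from the first $\lfloor T/3\rfloor$ observations. On each block and for each $\alpha\in\mathcal A$, start at $\theta_1$ and run
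$$\theta_{t+1}=\Pi_\Theta(\theta_t-r\alpha G_t),\tag{3}$$
where $\Pi_\Theta$ is the projection and $G_t$ is the least-norm subgradient of $\ell(\cdot;\xi_t)$ on $\Theta$ at $\theta_t$. The averaged iterates give $K|\mathcal A|$ candidates. Let $\widetilde\theta$ be the candidate that (1) selects using the last $\lfloor T/3\rfloor$ observations. If the blocks are empty, return $\theta_1$.

**Theorem 2** (Dimension-free bound). *In this convex setting, suppose Assumptions 1–3 hold and $T\ge3000\,T_\beta(\delta)$. With probability at least $1-2\delta$,*
$$\mathcal E(\widetilde\theta)\le Cr\min_{\alpha\in\mathcal A}\Big\{\frac{\log(|\mathcal A|/\delta)}{T\alpha}+B_H(\alpha)\Big\}.$$

One well-chosen $\alpha$ gives $Cr\Psi_H(L/T)$, which is at most $Cr\|H\|_\gamma\,\eta(L/T)^{1-1/\gamma}$. A dyadic grid whose range contains that value replaces $L$ by $L+\log|\mathcal A|$.

### 3.3 Examples

In both examples we assume exponential mixing and the sample-size condition of Theorem 2, and use a well-chosen $\alpha$.

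**Regression with autoregressive covariates.** For $\ell(\theta;(X,Y))=|Y-\langle\theta,X\rangle|$ we have $H=\|X\|$. If $X$ has more than two moments, then $s^2=\int_0^1\tau Q_H^2$ is finite by Hölder's inequality, and $B_H(\alpha)\le\alpha s^2$. Theorem 2 gives $Crs\sqrt{L/T}$ for any integrable noise.

**Linear system identification.** Consider the loss $\|x_{t+1}-Ax_t-Bu_t\|_1$, with $x_t\in\mathbb R^n$ and parameter $(A,B)$. We may take $H=\sqrt n\,\|(x_t,u_t)\|$. For fixed mixing constants, Theorem 2 gives the order $r\|H\|_\gamma\{L\log(T/L)/T\}^{1-1/\gamma}$, with no factor for the number of parameters.

## 4 Optimality

Let $\Theta$ be the ball of radius $r$, and fix $\beta$, $Q$ and $\kappa\in(0,r]$. Consider all problems satisfying Assumptions 1–3 with
$$Q_{\ell_\theta}\le Q\quad(\theta\in\Theta),\qquad Q_{\kappa H}\le Q.$$
Define
$$\mathfrak M(Q)=\sup_{\ell}\ \inf_{\text{estimator}}\ \sup_{\text{process}}\ \{(1-\delta)\text{-quantile of the excess risk}\}.$$
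The estimator may be randomized and may know $\ell,\beta,Q$. Define $\mathfrak M_{\rm cvx}(Q)$ in the same way, with convex losses and $\kappa=r$.

**Theorem 3** (Minimax rate). *For all $T,p,\delta,Q,\beta$,*
$$\mathfrak M(Q)\ge c\,\Psi_Q(D/T),\qquad \mathfrak M_{\rm cvx}(Q)\ge c\,\Psi_Q(L/T).$$
*The reverse inequalities hold, with $C$ in place of $c$, when $T\ge1000\,T_\beta(\delta)$ and $T\ge3000\,T_\beta(\delta/2)$, respectively.*

Every point has excess risk at most $2\int_0^1Q$. Below the sample-size threshold, this trivial order is the best possible.

**Theorem 4** (Confidence threshold). *Both $\mathfrak M(Q)$ and $\mathfrak M_{\rm cvx}(Q)$ are at least $c\int_0^1Q$ in either of the following cases:*

*(a) the profile is arbitrary and $\beta(2T)\ge12\delta$;*

*(b) mixing is exponential and $c_\beta T\le cL\log(C_\beta L)$.*

Part (a) matches $T_\beta(\delta)$ for polynomial mixing, and part (b) matches it for exponential mixing.

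**Corollary 2** (Exponential mixing and $\gamma$ moments). *Replace the quantile constraints by $\sup_\theta\|\ell_\theta\|_\gamma\le\sigma$ and $\kappa\|H\|_\gamma\le\sigma$, where $\gamma\in(1,2]$. Under exponential mixing, up to universal constants,*
$$\mathfrak M\asymp\begin{cases}\sigma\Big\{1\wedge\dfrac{D}{c_\beta T}\log\Big(e+\dfrac{C_\beta c_\beta T}{D}\Big)\Big\}^{1-1/\gamma},& c_\beta T\ge CL\log(C_\beta L),\\[2mm] \sigma,& c_\beta T\le cL\log(C_\beta L).\end{cases}$$
*The same holds for $\mathfrak M_{\rm cvx}$ with $L$ in place of $D$.*

The last result explains the change of estimator. Lu et al. minimize $(T\alpha)^{-1}\sum_t\psi(\alpha\ell(\theta;\xi_t))+\rho\|\theta\|^2$. Their theorem covers the standard choice $\psi(x)=\operatorname{sign}(x)\log(1+|x|+|x|^\gamma/\gamma)$, $\gamma\in(1,2)$.

**Proposition 1** (Log-truncation pays $L^2$). *Take this $\psi$, $\Theta=[0,1]$, and $\ell(\theta;(\xi',\xi''))=(1-\theta)\xi'+\theta\xi''$. Suppose $C\log T\le L\le\sqrt T$. For every $\alpha>0$ and $\rho\ge0$, there is a stationary process with $\beta(k)\le e^{-k}$ and $\|\xi'\|_\gamma,\|\xi''\|_\gamma\le1$ on which the log-truncated estimator has excess risk at least $c(L^2/T)^{1-1/\gamma}$ with probability greater than $\delta$.*

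## 5 Conclusion and discussion

The functional $\Psi_Q$ gives the minimax excess risk for every tail and mixing profile once $T$ exceeds a threshold that depends only on the profile and the confidence level. Under exponential mixing with fixed constants, accurate learning is possible up to $L$ of order $T/\log T$, and no further.

We have not shown that $T_\beta$ is the exact threshold for every profile. The convex procedure needs a grid of step sizes, and (1) may be hard to compute over a continuous parameter set. The constants are not optimized.

## A Standard tools and proof of Lemma 1

We use the symmetrization, contraction, bounded-difference and Bernstein inequalities [Boucheron et al., 2013]. We also use the following coupling lemma [Berbee, 1979].

If the law of $(U,Y)$ is within total variation distance $u$ of the product of its marginals, there is a copy $Y^*$ of $Y$, independent of $U$, with $\mathbb P(Y\ne Y^*)\le u$. Iteration gives the sequential version: if each $Y_j$ has this property relative to $(Y_1,\dots,Y_{j-1})$, there are mutually independent copies $Y_j^*$ with $\mathbb P(Y_j\ne Y_j^*)\le u$.

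Suppose $Y\sim P$ and $|h(U,y)|\le W(U)G(y)$. Then
$$\big|\mathbb E[h(U,Y)-Ph(U,\cdot)]\big|\le2\int_0^uQ_WQ_G.\tag{4}$$
Indeed, the left side is at most $\mathbb E[W\{G(Y)+G(Y^*)\}\mathbf 1_{Y\ne Y^*}]$, and the Hardy–Littlewood rearrangement inequality applies to each term.

**Lemma 1.** *Let $Z$ be integrable and $Q=Q_Z$.*

*(i) $\Psi_Q$ is nondecreasing and concave, hence subadditive. It is monotone and positively homogeneous in $Q$, and $\Psi_Q\le\mathbb E|Z|$.*

*(ii) If $\tau(1/200)\ge1/(2x)$, then $\mathbb E|Z|\le200\,\Psi_Q(x)$.*

*(iii) For every $\alpha>0$, $\ \alpha\Psi_Q(x)\le\eta(x)+\mathbb E\min(\alpha|Z|,\alpha^2Z^2)$.*

*(iv) For every $\alpha>0$, there are an integer $m\ge1$ and a number $M\ge0$ with $\alpha mM\le1$ such that each of*
$$M\beta(m),\qquad \mathbb E|Z|\mathbf 1_{|Z|>M},\qquad \alpha V,\quad\text{where } V=\sum_{k=0}^{m-1}\int_0^{\beta(k)}Q\,(Q\wedge M),$$
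*is at most $B_Q(\alpha)$.*

*Proof.* (i) The function $\Psi_Q$ is an infimum of nonnegative increasing affine functions. Also $B_{sQ}(\alpha)=sB_Q(s\alpha)$ and $B_Q\le\int Q$.

(ii) For $u\le1/200$, either $\alpha\tau Q\ge1$ or $Q\le2x/\alpha$. Thus $\mathbb E|Z|/200\le\int_0^{1/200}Q\le B_Q(\alpha)+x/\alpha$.

(iii) We have $Q\le Q\min(1,\alpha Q)+1/\alpha$ everywhere. Let $m$ attain $\eta(x)$. If $m=0$, integrate this inequality and use (i). Otherwise, take $\alpha/m$ in the definition of $\Psi_Q$. Use the same inequality for $u<\beta(m)$, and use $\tau(u)\le m$ for $u\ge\beta(m)$.

(iv) The case $Z=0$ is trivial. Otherwise let $v=\inf\{u:\alpha\tau(u)Q(u)\le1\}$, $m=\tau(v)$ and $M=Q(v)$, taking right limits if $v=0$. By right-continuity, $\alpha mM\le1$ and $\beta(m)\le v$. Moreover,
$$B_Q(\alpha)=\int_0^vQ+\alpha\int_v^1\tau Q^2.$$
The first two quantities in (iv) are at most $\int_0^vQ$. For the third, $V=\int_0^1(\tau\wedge m)Q(Q\wedge M)$. This integrand is at most $Q/\alpha$ below $v$ and at most $\tau Q^2$ above $v$. ∎

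## B Proof of Lemma 2

**Lemma 2.** *Let $\zeta_1,\dots,\zeta_n$ have common law $P$ and mixing coefficients at most $\beta$; stationarity is not required. Let $w_t\in[-1,1]$ be deterministic. Suppose $\Theta_0\subset\mathbb R^p$ lies within distance $\kappa$ of $\theta_0\in\Theta_0$, that $h_{\theta_0}=0$, and that $|h_\theta-h_{\theta'}|\le H\|\theta-\theta'\|$. Then*
$$\mathbb E\sup_{\theta\in\Theta_0}\Big|\frac1n\sum_{t=1}^nw_t\{h_\theta(\zeta_t)-Ph_\theta\}\Big|\le C\kappa\,\Psi_H(p/n).$$
*In particular, $\mathbb E|n^{-1}\sum_tg(\zeta_t)-Pg|\le C\Psi_g(1/n)$ for integrable $g$.*

*Proof.* Fix $\alpha$, write $B=B_H(\alpha)$, and take $m,M,V$ from Lemma 1(iv). Replacing $h_\theta$ by $h_\theta\mathbf 1_{H\le M}$ changes the expectation by at most $2\kappa B$.

Cut the indices into consecutive segments of length $m$, the last possibly shorter. Replace the odd segments by independent copies, and do the same separately for the even segments. By Berbee's lemma this costs at most $2\kappa M\beta(m)\le2\kappa B$.

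Fix one parity and two parameters at distance $d$. The increment of the unnormalized sum is a sum of independent centered terms, each bounded by $2mMd\le2d/\alpha$. By (4), a covariance at lag $k$ within a segment is at most $2d^2\int_0^{\beta(k)}(Q_H\wedge M)^2$ in absolute value. The total variance is therefore at most $4nVd^2$. By Bernstein's inequality, the expected maximum of $J$ such absolute increments is at most
$$Cd\big\{\sqrt{nV\log(2J)}+\log(2J)/\alpha\big\}.$$

Chain from $\theta_0$ along $\kappa2^{-j}$-nets of cardinality at most $(3\cdot2^j)^p$. Summing over $j\ge1$ bounds the expected supremum by
$$C\kappa\{\sqrt{nVp}+p/\alpha\}\le C\kappa\{n\alpha V+p/\alpha\}\le C\kappa\{nB+p/\alpha\}.$$
Divide by $n$ and minimize over $\alpha$. For the last assertion take $h_\theta=\theta g$ on $[0,1]$. ∎

## C Proof of Lemma 3

**Lemma 3.** *Let $Y_1,\dots,Y_K$ be the data blocks of Section 3. Suppose $K\ge32L$ is a power of two, $\beta(b)\le c_0:=1/200$, and $T\ge1000\,T_\beta(\delta)$. There are independent copies $Y_j^*$ of the $Y_j$ such that*
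$$\mathbb P\big(\#\{j:Y_j\ne Y_j^*\}>K/4\big)\le\delta/2.$$

*Proof.* We have $b\ge1$, so $T\le4Kb$. The mixing coefficient of $(Y_j)$ at lag $k$ is at most $\beta(kb)$.

*Deletion.* Split the indices into 16 equal consecutive groups, and bisect each group repeatedly to depth $I=\lceil\log_2L\rceil$. An interval at depth $i$ has $n_i=K2^{-i}/16$ indices. Put
$$u_i=c_0\delta^{2^{-i}},\qquad d_i=\lfloor\tau(u_i)/b\rfloor.$$
Delete the first $d_0$ indices of each group except the first group. For each $i<I$, also delete the first $d_i$ indices of the right half of every interval at depth $i$. The number deleted is at most $31\,T_\beta(\delta)/b\le K/8$. Since $(d_i+1)b\ge\tau(u_i)$, the retained blocks in the two halves of a depth-$i$ interval have joint law within distance $u_i$ of the product of the two marginal laws.

*Recursion.* Let $s=16L/K$, so that $sn_i=L2^{-i}$. We couple the retained blocks of each interval with mutually independent copies. Writing $S$ for the number of disagreements, we construct bounds $\log\mathbb Ee^{sS}\le a_i$ at depth $i$.

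At depth $I$, use Berbee's sequential coupling. There $sS\le1$, so $\mathbb Ee^{sS}\le1+2sn_I\beta(b)$. We may take $a_I=2c_0$.

At depth $i<I$, first couple the pair of halves with an independent pair having the same marginals. This fails with probability at most $u_i$. Apply the two depth-$(i+1)$ couplings independently to the new pair, using regular conditional laws. When the first coupling succeeds, $S$ is the sum of their two disagreement counts. In all cases $S\le n_i$. Hence
$$\mathbb Ee^{sS}\le e^{2a_{i+1}}+u_ie^{sn_i}=e^{2a_{i+1}}+c_0.$$
We may therefore take $a_i=2a_{i+1}+c_0$, which gives $a_0\le3c_02^I\le6c_0L$.

*Conclusion.* Couple the retained parts of the 16 groups with independent versions, at failure probability at most $15u_0$. Apply the depth-zero couplings independently to these versions. By Markov's inequality, more than $K/8$ retained blocks disagree with probability at most
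$$15c_0\delta+e^{96c_0L-2L}=0.075\,\delta+\delta^{1.52}\le\delta/2.$$
Fill the deleted positions with fresh independent copies. ∎

## D Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* If $\beta(b)>1/200$, which includes the case $b=0$, then $\tau(1/200)\ge b+1>T/(2K)$. Lemma 1(ii) gives $\mathcal E(\theta)\le200\,\Psi_{g_\theta}(K/T)$ for every $\theta$, and we are done.

Otherwise, take the copies $Y_j^*$ from Lemma 3. Let $Z_j(\theta)$ be the average of $g_\theta-Pg_\theta$ over $Y_j^*$. Let $\Delta$ be the right side of the theorem divided by two. We may assume $\Delta>0$, since otherwise every $g_\theta$ vanishes almost surely. Put $\phi(z)=1\wedge(|z|/\Delta)$. For a ball of the cover with center $\theta_0$, let $\Theta_0$ be its intersection with $\Theta$, and set
$$F=\sup_{\theta\in\Theta_0}\frac1K\sum_{j}\phi(Z_j(\theta)).$$
Symmetrization and contraction, with independent signs $\varepsilon_j$, give
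$$\Delta\,\mathbb EF\le\sup_\theta\mathbb E|Z_1(\theta)|+2\,\mathbb E\sup_{\theta\in\Theta_0}\frac1K\sum_j\varepsilon_j\{Z_j(\theta)-Z_j(\theta_0)\}.$$
The concatenation of the independent blocks has mixing coefficients at most $\beta$, because a past and a future share at most one block. Apply Lemma 2 to both terms, conditionally on the signs in the second. The right side is at most
$$C\sup_\theta\Psi_{g_\theta}(1/b)+C\kappa\,\Psi_H\big(p/(Kb)\big).$$
Since $T\le4Kb$, Lemma 1(i) gives $\mathbb EF\le1/8$ once the constant in the theorem is large enough.

The bounded-difference inequality gives $\mathbb P(F\ge1/4)\le e^{-K/32}$. A union bound over the cover costs at most $\delta/2$. Together with Lemma 3, this shows that the following holds with probability at least $1-\delta$. For every $\theta$, more than half of the observed block averages of $g_\theta$ are within $\Delta$ of $\mathcal E(\theta)$. Thus
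$$\sup_\theta|\operatorname{Med}(\theta,\theta^\star)-\mathcal E(\theta)|\le\Delta.$$
By (1), the antisymmetry of $\operatorname{Med}$, and $\mathcal E\ge0$,
$$\mathcal E(\widehat\theta)\le\Delta+\operatorname{Med}(\widehat\theta,\theta^\star)\le\Delta+\max_{\theta'}\operatorname{Med}(\theta^\star,\theta')\le2\Delta.$$
For (2), use $N(\Theta,2r)=1$ and $|g_\theta|\le2rH$. ∎

*Proof of Corollary 1.* In Lemma 1(iii), use $y\wedge y^2\le y^\gamma$ and take $\alpha=\eta(x)^{1/\gamma}/\|Z\|_\gamma$. This gives
$$\Psi_Z(x)\le2\|Z\|_\gamma\,\eta(x)^{1-1/\gamma},\tag{5}$$
and both risk bounds follow.

For exponential mixing and $y=x/c_\beta\le1$, the minimum of $mx+C_\beta e^{-c_\beta m}$ over real $m\ge0$ is $y\log(eC_\beta/y)$. Rounding $m$ up adds at most $x\le y$. For $y>1$, monotonicity gives $\eta(x)=1$. The $i$th term of $T_\beta$ has order $\{L+2^i\log(200C_\beta)\}/c_\beta$, and summing gives the stated order.

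For polynomial mixing, balance $mx$ against $m^{-a}$. The first term of $T_\beta$ has order $\delta^{-1/a}$, and the others total $O_a(L\delta^{-1/(2a)})$. ∎

## E Proof of Theorem 2

**Lemma 4.** *The average $\bar\theta$ of the first $n$ iterates of (3) satisfies*
$$\mathbb E\,\mathcal E(\bar\theta)\le\frac{2r}{n\alpha}+12rB_H(\alpha).$$

*Proof.* Write $B=B_H(\alpha)$ and $H_t=H(\xi_t)$. A convex Lipschitz function on $\Theta$ has a convex extension to $\mathbb R^p$ with the same constant, so $\|G_t\|\le H_t$. Hence $\|\theta_{t+1}-\theta_t\|\le r\min(2,\alpha H_t)$. Convexity and the optimality condition for the projection give
$$g_{\theta_t}(\xi_t)\le\langle G_t,\theta_t-\theta_{t+1}\rangle+\frac{\|\theta_t-\theta^\star\|^2-\|\theta_{t+1}-\theta^\star\|^2}{2r\alpha}.$$
Summing, and using $\tau\ge1$, we obtain
$$\frac1n\sum_{t=1}^n\mathbb E\,g_{\theta_t}(\xi_t)\le2rB+\frac{2r}{n\alpha}.\tag{6}$$

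Take $m,M,V$ from Lemma 1(iv), and let $\bar g_\theta=g_\theta\mathbf 1_{H\le M}$. Set $\theta_j=\theta_1$ for $j\le1$. Fix $t$ and define
$$e_k=\mathbb E\big[P\bar g_{\theta_{t-k+1}}-\bar g_{\theta_{t-k+1}}(\xi_t)\big].$$
Since $|g_\theta|\le2rH$, we have $\mathbb E[Pg_{\theta_t}-g_{\theta_t}(\xi_t)]\le4rB+e_1$.

Both $\theta_{t-k+1}$ and $\theta_{t-k}$ are functions of the observations up to time $t-k$. Their distance is at most $r\alpha H_{t-k}$, and is zero if $k\ge t$. Thus (4) gives
$$|e_m|\le4rM\beta(m),\qquad |e_k-e_{k+1}|\le2r\alpha\int_0^{\beta(k)}Q_H\,(Q_H\wedge M).$$
Summing over $1\le k<m$ gives $e_1\le4rB+2r\alpha V\le6rB$. Combine this with (6) and the convexity of $\mathcal E$. ∎

*Proof of Theorem 2.* Put $T'=\lfloor T/3\rfloor\ge1000\,T_\beta(\delta)$ and $b=\lfloor T'/(2K)\rfloor$. Let $\alpha$ attain the minimum in the theorem, and put $\Delta=r\{K/(T\alpha)+B_H(\alpha)\}$. If $\beta(b)>1/200$, Lemma 1(ii) shows that every point has excess risk at most $2rPH\le C\Delta$.

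Otherwise, apply Lemma 3 to the first third of the path. By Lemma 4 and Markov's inequality, each independent copy yields a candidate with excess risk at most $C\Delta$ with probability at least $1/2$. By Hoeffding's inequality, more than $K/4$ copies do so, except with probability $e^{-K/8}\le\delta^4$. Hence some actual candidate does so, except with probability $\delta/2+\delta^4$.

The last third can be replaced by a copy independent of the first third, at failure probability $\beta(T')\le\delta/200$. Condition on the candidates and apply Theorem 1 to this finite set with $\kappa=0$. Loss differences are bounded by $2rH$. So, except with probability $\delta$, the selected candidate has risk within $Cr\Psi_H(K/T')\le C\Delta$ of the best candidate. The failure probabilities sum to less than $2\delta$. ∎

## F Proof of Theorem 3

*Upper bounds.* In the class considered, $Q_{g_\theta}(u)\le2Q(u/2)$. Since $\tau(u)\le\tau(u/2)$, a change of variables gives $\Psi_{g_\theta}\le4\Psi_Q$, and Theorem 1 applies. In the convex case, apply Theorem 2 at level $\delta/2$, with a single $\alpha$ that nearly attains $\Psi_{Q/r}(L/T)$.

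*A family of processes.* Assume $Q\not\equiv0$. Take a Poisson process of points $(s,u)\in\mathbb Z\times(0,1)$, with intensity $du/(2\tau(u))$ for each $s$. The point $(s,u)$ covers the times $s,\dots,s+\tau(u)-1$. Given the points, attach to each an independent vector $\omega$ of independent signs, whose means may depend on $u$.

The $u$-coordinates of the points covering $t$ form a Poisson process of intensity $1/2$. If there is no such point, set $\xi_t=0$. Otherwise set $\xi_t=Q(U_t)\,\omega$, where $U_t$ is the smallest such coordinate and $\omega$ is its mark. This process is strictly stationary. On $(0,1)$, the variable $U_t$ has density $e^{-u/2}/2\in[0.3,0.5]$. In particular $Q_{\|\xi_t\|_\infty}\le Q$.

A point covering both $t$ and $t+k$ has $\tau(u)>k$, that is, $u<\beta(k)$. The expected number of such points is at most $\beta(k)/2$. Resampling this collection independently for the future makes the past and future independent. It changes the future with probability at most $\beta(k)$. Thus Assumption 3 holds.

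Given $x>0$, choose $\alpha$ by continuity so that $\alpha B_Q(\alpha)=x$. Then $\Psi_Q(x)\le2B_Q(\alpha)$. Put $\epsilon(u)=\frac14\min\{1,\alpha\tau(u)Q(u)\}$. A sign with mean $\epsilon(u)$ gives the corresponding coordinate of $\xi_t$ the mean
$$\mu\ge0.3\int_0^1\epsilon Q\ge\Psi_Q(x)/27.$$
Also $\int\epsilon^2/\tau\le\alpha B_Q(\alpha)/16=x/16$. So the expected sum of $\epsilon(u)^2$ over the points that cover some time in $\{1,\dots,T\}$ is
$$J=\int_0^1\epsilon^2\,\frac{T+\tau-1}{2\tau}\,du\le\frac{Tx+1}{32}.$$
We bound divergences by revealing all these points and their marks.

*Confidence.* Take $x=L/T$, scalar marks with mean $\pm\epsilon(u)$, and the linear loss $\ell(\theta;\xi)=\theta^{(1)}\xi/r$. Both problems lie in both classes. For $\epsilon\le1/4$, signs with means $\pm\epsilon$ have Kullback–Leibler divergence at most $4\epsilon^2$. The divergence between the trajectories therefore satisfies
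$$\mathrm{KL}\le4J\le(L+1)/8<L-\log4.$$
By the Bretagnolle–Huber inequality [Tsybakov, 2009], the two errors of any test sum to at least $e^{-\mathrm{KL}}/2>2\delta$. Under the sign $\pm$, the excess risk is at least $\mu$ whenever $\pm\theta^{(1)}\ge0$. Hence both minimax quantiles are at least $\Psi_Q(L/T)/27$.

*Dimension.* By a volume argument, there are $N\ge(4r/\kappa)^p\ge4$ points $\vartheta_i\in\Theta$ at mutual distances greater than $\kappa/4$. Use marks in $\{\pm1\}^N$, take $x=(\log N)/T$, and let
$$\ell(\theta;\xi)=-\sum_{i=1}^N\xi^{(i)}\Big(\frac18-\frac{\|\theta-\vartheta_i\|}{\kappa}\Big)_+ .$$
The bumps have disjoint supports. Thus $|\ell_\theta|\le\|\xi\|_\infty$, and we may take $H=\|\xi\|_\infty/\kappa$.

Under hypothesis $i$, sign $i$ has mean $\epsilon(u)$ and the other signs are fair. Outside the $i$th bump, the excess risk is $\mu/8$. The divergence from hypothesis $i$ to the law with all signs fair is at most $J$. By Fano's inequality, the average probability of identifying $i$ is at most $(J+\log2)/\log N<0.6$. Hence $\mathfrak M(Q)\ge\Psi_Q((\log N)/T)/216$.

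Subadditivity of $\Psi_Q$ combines the two bounds. ∎

## G Proofs of Theorem 4 and Corollary 2

We first construct an exponentially mixing process with unusually likely long runs.

**Lemma 5.** *There are a universal constant $A$ and a strictly stationary $\{0,1\}$-valued process $(X_t)_{t\in\mathbb Z}$ with mixing coefficients at most $e^{-k}$ such that*
$$\mathbb P(X_1=0)\ge\tfrac18,\qquad \mathbb P(X_1=\dots=X_n=1)\ge\tfrac14e^{-An/\log(n+1)}\quad(n\ge1).$$

*Proof.* Let $n_0$ be a sufficiently large universal integer. Put $A=\log(2n_0)$ and $F(n)=An/\log(n+n_0)$. Tensor products below denote concatenation of binary words, and $\mathbf e_n$ is the point mass at the all-ones word of length $n$.

*Construction.* We define signed measures $\sigma_n$ and $\mu_n$ on $\{0,1\}^n$ recursively. Let $\sigma_1$ be a fair coin, and let $\sigma_n=0$ for $1<n<n_0$. Set
$$\mu_0=1,\qquad\mu_n=\sum_{k=1}^n\sigma_k\otimes\mu_{n-k}.$$
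For $n\ge n_0$, divide $\{1,\dots,n\}$ into $m_n=\lfloor(\log n)/8\rfloor$ consecutive *cells*, with lengths in $[n/(2m_n),2n/m_n]$. Subdivide the cells into at most $2\sqrt n$ *pieces* in total, each of length at most $\sqrt n$. For a cell $I$, let $\nu_I$ be the product of the measures $\mu_l$ over its pieces, where $l$ is the length of the piece. Define
$$\sigma_n=e^{-F(n)}\bigotimes_{\text{cells }I}(\mathbf e_{|I|}-\nu_I).$$
By induction each $\mu_n$ has total mass one, and summing out any one cell annihilates $\sigma_n$.

The measure $\mu_n$ is the sum, over partitions of $\{1,\dots,n\}$ into intervals, of the corresponding products of the $\sigma_k$. Separating the partitions according to the interval that crosses a given cut yields
$$\mu_{a+b}=\mu_a\otimes\mu_b+\sum_{i=1}^a\sum_{j=1}^b\mu_{a-i}\otimes\sigma_{i+j}\otimes\mu_{b-j}.\tag{7}$$

*Positivity.* We prove by induction on $n$ that
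$$\mu_n\ge e^{-F(n)}\mathbf e_n,\qquad\mu_n\ge\tfrac12\,\mu_a\otimes\mu_b\quad(a+b=n).\tag{8}$$
For $n<n_0$ this holds because $\mu_n$ is uniform and $F(n)\ge n$. Let $n\ge n_0$, and suppose $n_0\le k=i+j\le n$ with $i,j\ge1$. We claim that
$$\sigma_k\ge e^{-F(k)}\mathbf e_k-k^{-3}\mu_i\otimes\mu_j.\tag{9}$$

First, for $1\le l\le k$,
$$F(l)-\frac lkF(k)\le F(k)\,\frac{(l/k)\log(k/l)}{\log(l+n_0)}\le\frac{F(k)}{\log k}.$$
Indeed, the middle fraction is at most $2/(e\log k)$ if $l\ge\sqrt k$, and at most $k^{-1/2}\log k$ otherwise.

Now expand the product defining $\sigma_k$. Apart from its sign and the factor $e^{-F(k)}$, each term is a product probability measure. Consider one in which $h\ge1$ cells carry $\nu_I$. After cutting at $i$, the remaining cells form at most $h+2\le3h$ runs of ones. Their total length is at most $k(1-4h/\log k)$. The run lengths $l$ therefore satisfy
$$\sum_lF(l)\le F(k)-\frac{F(k)}{\log k}\le F(k)-\frac k{\log^2k}.$$

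Bound each run by $\mathbf e_l\le e^{F(l)}\mu_l$. If a piece crosses the cut, bound its law by $2^l\mu_1^{\otimes l}$, where $l\le\sqrt k$. This leaves a product of at most $4\sqrt k$ measures $\mu_l$, none of which crosses the cut. Merge adjacent factors on each side using (8), at a factor of 2 per merge. The product measure is then at most
$$2^{5\sqrt k}\,e^{F(k)-k/\log^2k}\,\mu_i\otimes\mu_j.$$
There are at most $2^{m_k}\le k$ terms, so (9) follows for large $n_0$.

Insert (9) into (7) with $a,b\ge1$, and merge once more on each side. Keeping only the positive term with $(i,j)=(a,b)$ gives
$$\mu_n\ge\Big(1-4\sum_{k\ge n_0}k^{-2}\Big)\mu_a\otimes\mu_b+e^{-F(n)}\mathbf e_n.$$
This proves (8). In particular, each $\mu_n$ is a probability measure.

*Stationarity.* Place $\mu_{2N+1}$ on $\{-N,\dots,N\}$ and take its marginal on a fixed window. A partition contributes only if every cell of every nonsingleton interval meets the window. Each such interval has at least three cells, so one of its cells lies inside the window. This bounds the interval's length.

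For large $N$, the marginal therefore depends neither on $N$ nor on the position of the window. These marginals define a stationary process. By (8), its law on $n$ consecutive sites dominates $\mu_n/4$. Both probability bounds follow.

*Mixing.* Apply (7) with the cut immediately after the site $z=t+\lfloor k/2\rfloor$, and sum out the sites strictly between $t$ and $t+k$. The first term becomes a product probability measure.

An interval of length $n$ crossing the cut contributes zero if its cell containing $z$ has length at most $\lfloor k/2\rfloor$. For large $n_0$, every surviving interval therefore has $k\le4n/m_n\le F(n)/2$. The remaining terms have total variation at most
$$e^{-k}\sum_{n\ge n_0}n\,2^{m_n}e^{-F(n)/2}\le e^{-k}/3.$$
A law within distance $d$ of a product measure is within distance $3d$ of the product of its own marginals. The bound is uniform over finite windows, so it passes to the whole past and future. ∎

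*Proof of Theorem 4.* It suffices to find a stationary binary process $X'$ with mixing coefficients at most $\beta$ such that
$$\mathbb P(X'_1=0)\ge1/8,\qquad\mathbb P(X_1'=\dots=X'_T=1)>2\delta.\tag{10}$$
To see this, let $\xi_t=\pm(1-X'_t)Q(U_t)$ with independent uniform variables $U_t$, and use the loss $\theta^{(1)}\xi/r$. Under either sign, the trajectory is identically zero with probability greater than $2\delta$. For one of the signs, the output on that trajectory has excess risk at least $\frac18\int Q$ with conditional probability at least $1/2$.

(a) At each integer, start a Poisson number of intervals of length $2T$, with mean $3\delta/T$. Let $X'_t$ indicate that $t$ is covered. The resampling argument of Appendix F bounds the mixing coefficients by $12\delta$ for $k<2T$, and they vanish thereafter. A site is uncovered with probability $e^{-6\delta}\ge1/8$. Some interval covers $\{1,\dots,T\}$ with probability at least $1-e^{-3\delta}>2\delta$.

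(b) Let $L_0=e^{2A}$. Suppose first that $L<\max(L_0,C_\beta)$. For small $c$, the hypothesis gives $c_\beta T\le L\log(eC_\beta)$, so $\tau(1/200)\ge T/L$. Theorem 3 and Lemma 1(ii) then give the result.

Otherwise, $c_\beta T\le2cL\log L$. Take $X$ from Lemma 5. Let $S$ be an independent two-sided random walk with Bernoulli($q$) increments, where
$$q=\frac{1-e^{-c_\beta}}{1-e^{-1}}\le2c_\beta.$$
The process $X'_t=X_{S_t}$ is stationary. Given $S_{t+k}-S_t=j$, its past and future have joint law within distance $e^{-j}$ of the product of their marginals. These marginals do not depend on $j$. The mixing coefficient at lag $k$ is thus at most $(1-q+q/e)^k=e^{-c_\beta k}$.

By Markov's inequality, with probability at least $1/2$ the walk visits at most $n=\lfloor1+4c_\beta T\rfloor$ sites during times $1,\dots,T$. For small $c$ we have $n\le L\log L/(2A)$. This last number is at least $L$, so $An/\log(n+1)\le L/2$. The second probability in (10) is therefore at least $e^{-L/2}/8>2\delta$. ∎

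*Proof of Corollary 2.* The upper bounds follow from Corollary 1, Theorem 2, (5), and the trivial bound $2\sigma$.

For the first lower bound, put $x=D/T$, or $x=L/T$ in the convex case. Let $v=\eta(x)/2$ and $Q=\sigma v^{-1/\gamma}\mathbf 1_{(0,v)}$, so that $\int Q^\gamma=\sigma^\gamma$. For $u<v$, the definition of $\eta$ gives $\tau(u)x\ge\eta(x)-u\ge v$. For each $\alpha$, either $\alpha\tau Q\ge1$ throughout $(0,v)$, or $x/\alpha\ge\sigma v^{1-1/\gamma}$. In the first case $B_Q(\alpha)=\sigma v^{1-1/\gamma}$. Hence $\Psi_Q(x)\ge\sigma v^{1-1/\gamma}$, and Theorem 3 applies. This argument holds for every mixing profile.

For the second lower bound, apply Theorem 4(b) with $Q=\sigma$ on $(0,1)$. ∎

## H Proof of Proposition 1

For $x\ge0$ we have $\log(1+x)\le\psi(x)\le2\log(1+x)$. Put
$$\epsilon=10^{-5}L^2/T,\qquad M=\epsilon^{-1/\gamma},\qquad\Delta=\epsilon M/2,\qquad\alpha_0=1000/M.$$
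In each case below, $\mathcal E(\theta)\ge\Delta(1-\theta)/2$. We show that, with probability greater than $\delta$, the unpenalized criterion is smaller at $0$ than at every $\theta\ge1/2$. The penalty preserves this ordering. The excess risk is then at least $\Delta/4=\epsilon^{1-1/\gamma}/8$.

*Case $\alpha\ge\alpha_0$.* Let $\xi''_t=\Delta$. Let the $\xi_t'$ be independent, equal to $M$ with probability $\epsilon$ and to zero otherwise. With probability at least $1/2$, at most $2\epsilon T$ of them are nonzero.

On this event, put $y=\alpha M\ge1000$. The criterion multiplied by $\alpha$ is at most $4\epsilon\log(1+y)$ at zero. At $\theta\ge1/2$ it is at least
$$\log(1+\epsilon y/4)\ge8\epsilon\log(1+y/32)>4\epsilon\log(1+y),$$
by concavity and $(1+y/32)^2>1+y$.

*Case $\alpha<\alpha_0$.* Let $\xi'_t=\Delta$ and $m=\lfloor L/3\rfloor$. At each time, independently start an interval of length $m$ with probability $e^{-m}/(2m)$. Set $\xi_t''=e^{m/2}$ if $t$ is covered, and $\xi''_t=0$ otherwise.

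By resampling, the mixing coefficients are at most $e^{-m}$ for $k<m$, and they vanish thereafter. Also $\|\xi''\|_\gamma\le1$. Since $L\ge C\log T$, we have
$$\mathbb E\xi''\le\Delta/2,\qquad m\ge L/4,\qquad\alpha_0\ge2e^{-m/4}.$$

An interval starts at time 1 with probability at least $e^{-2m}>\delta$. On that event, since $\log(1+\alpha z)/\alpha$ decreases in $\alpha$, the criterion at every $\theta\ge1/2$ is at least
$$\frac{m}{T\alpha_0}\log\Big(1+\frac{\alpha_0e^{m/2}}2\Big)\ge\frac{m^2}{4T\alpha_0}>\frac{1000\,\epsilon}{\alpha_0}=2\Delta.$$
At zero it equals $\psi(\alpha\Delta)/\alpha\le2\Delta$. ∎
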